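# Hall's Inequalities and the Number of Facets of the Partial Transversal Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

A course timetable can be built by fixing times first and rooms afterwards, provided that the first stage respects Hall's conditions. Lach and Lübbecke characterized the conditions which induce facets of the partial transversal polytope, and stated that all of them are generated by at most $d$ atomic ones, where $d$ is the deficiency of the course/room graph. We show that this bound fails, and we determine the true maximum for graphs with $n\ge 24d^2$ courses. It is exactly $\binom{\lfloor n/2\rfloor}{d-1}$, and the maximum number of non-trivial facets is exactly $\sum_{i<d}\binom{\lfloor n/2\rfloor}{i}$. For $n\ge 16d$, both values remain correct up to a factor $\sqrt{8d}$. Without any restriction on the deficiency, the maximum number of facets for a graph on $N$ vertices is $\Theta(2^{N/3})$. All facets can be listed with polynomial delay.

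**Keywords:** partial transversal polytope; Hall's Theorem; cyclic flats; course timetabling

## 1 Introduction

Courses which share a time slot need distinct rooms, and not every room suits every course. Whether a set of courses can be accommodated is thus a matching question in a bipartite graph. Lach and Lübbecke [7] use this to remove the room variables from an integer program for university course timetabling. In their place they add the facets of the *partial transversal polytope*, the convex hull of the incidence vectors of matchable course sets.

The size of this program is governed by the number of facets. In this paper we ask how large that number can be.

### 1.1 Our Contribution

The polyhedral part of [7] has two main results. Theorem 2 there identifies the facets with so-called defining sets. Theorem 5 states that the number of *atomic* defining sets, from which the others are generated, is at most the deficiency. We complete the first result by sharp bounds on the size of the description. The second turns out to be false, already for eight courses and six rooms, and we replace it by an exact bound for small deficiency.

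Consider a graph with $n$ courses, $N$ vertices in total, and deficiency $d\ge1$, in which every course has an eligible room. Put $m=\lfloor n/2\rfloor$. We call a facet a *Hall facet* if it is not given by a bound $x_c\ge0$ or $x_c\le1$.

- If $n\ge24d^2$, there are at most $\sum_{i<d}\binom mi$ Hall facets and at most $\binom m{d-1}$ atomic sets. For each such $n$ and $d$, one graph attains both bounds (Theorem 8).
- If $n\ge16d$, there are at most $\sqrt{8d}\binom m{d-1}$ Hall facets (Theorem 9).
- There are always fewer than $2^{N/3}$ Hall facets. This is best possible up to a factor $2+o(1)$ (Theorem 10).

We also show that the facets can be listed with polynomial delay, however many there are (Theorem 11).

### 1.2 Related Work

The decomposition of [7] was developed further for curriculum based timetabling [8] and for high schools [15]. Its facet description rests on a theorem of Edmonds on polymatroids [14, Thm. 44.4]. Connectivity criteria for irredundant Hall-type inequalities also appear for the perfectly matchable subgraph polytope [1] and, with an enumeration algorithm, in econometrics [10].

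Hall facets correspond to the nonempty connected cyclic flats of a transversal matroid. The closest earlier bound we know is due to Brualdi and Mason [5]: a transversal matroid of rank $\rho$ has at most $\binom\rho k$ cyclic flats of rank $k$. In terms of $N$ this gives $2^{N/2}$. Counting the flats of the dual matroid gives the bound $\sum_{i<d}\binom ni$, which for fixed $d$ exceeds ours asymptotically by a factor $2^{d-1}$.

Bonin and de Mier [4] asked for the maximum number of cyclic flats of an arbitrary matroid on $n$ elements. It is at least $2^{n-1}/n^{3/2}$ [3]. Wang and Wang [16] recently determined it in ranks three and four, and hence in coranks three and four. Their values are larger than ours; in corank four they are about $n^3/24$, against $n^3/48$. Our extremal graphs represent duals of uniform matroids with all elements doubled. Doubling is a familiar way to create cyclic flats, see [4, 16]; our contribution lies in the matching upper bounds.

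Lemmas 1 and 3 restate standard facts of matching and matroid theory [9, 14] in the form we need. The proof of Theorem 10 combines branching, as used for exponential algorithms [6], with the subadditivity of entropy. The enumeration uses classical backtracking [13]; see [2] for related methods for closed sets.

## 2 Hall's Inequalities and Overbooked Rooms

### 2.1 The Room Constraints of One Time Slot

Let $G=(\mathcal C\cup\mathcal R,E)$ be a bipartite graph whose edges join courses to their eligible rooms. We write $n=|\mathcal C|$, $r=|\mathcal R|$, and $N=n+r$. The neighborhood of a vertex set $U$ is $\Gamma(U)$. For $R\subseteq\mathcal R$ let
$$\Gamma^{-1}(R):=\{c\in\mathcal C:\Gamma(c)\subseteq R\},$$
and let $G_R$ be the subgraph induced by $\Gamma^{-1}(R)\cup R$.

For $U\subseteq\mathcal C$ put $\operatorname{def}(U):=\max_{A\subseteq U}(|A|-|\Gamma(A)|)$. The *deficiency* of $G$ is $d:=\operatorname{def}(\mathcal C)$. The largest number of courses of $U$ which can be matched is $f(U):=|U|-\operatorname{def}(U)$, and the partial transversal polytope is
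$$P(\mathcal C)=\{x\in\mathbb R^{\mathcal C}: x\ge0,\ x(U)\le f(U)\text{ for all }U\subseteq\mathcal C\}.$$
Whenever we speak of facets, Hall sets or atomic sets, we assume that every course has an eligible room. The other statements also allow isolated courses.

A set $U$ is a *flat* if adding any further course increases $f$. It is *inseparable* if it has no partition into nonempty sets $U_1,U_2$ with $f(U)=f(U_1)+f(U_2)$. By Edmonds' theorem, the facets of $P(\mathcal C)$ are given by $x_c\ge0$ for $c\in\mathcal C$, and by $x(U)\le f(U)$ for the nonempty inseparable flats $U$. These flats are the *defining sets* of [7, Thm. 2]. The Hall facets are those with $|U|\ge2$.

**Definition (Atomic set [7])** A defining set $A$ with $|A|\ge2$ is *atomic* if there are no defining sets $U_1,U_2\subsetneq A$ with $\Gamma(U_1)\cup\Gamma(U_2)=\Gamma(A)$ and $\Gamma(U_1)\cap\Gamma(U_2)\ne\emptyset$.

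The inclusions are written non-strictly in [7]. They must be read as strict, since $U_1=U_2=A$ would otherwise exclude every set.

### 2.2 Overbooked Sets

It is easier to count on the side of the rooms. For $R\subseteq\mathcal R$ let $\delta(R):=|\Gamma^{-1}(R)|-|R|$.

**Definition (Overbooked set)** A set $R\subseteq\mathcal R$ is *overbooked* if
$$|\Gamma(T)\cap\Gamma^{-1}(R)|>|T|\qquad\text{for all }\emptyset\ne T\subseteq R. \tag{1}$$
The number of overbooked sets, the empty set included, is $z(G)$.

The two sides of (1) differ by $\delta(R)-\delta(R\setminus T)$. Thus $R$ is overbooked if and only if $\delta(R')<\delta(R)$ for all $R'\subsetneq R$.

**Lemma 1 (Cores)** *Unions of overbooked sets are overbooked. Hence every $X\subseteq\mathcal R$ has a largest overbooked subset $\operatorname{core}(X)$. It is the unique inclusion minimal maximizer of $\delta$ among the subsets of $X$. Moreover, $\delta(\operatorname{core}(\mathcal R))=d$.*

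**Proof:** Let $R_1,R_2$ be overbooked and $\emptyset\ne T\subseteq R_1\cup R_2$. The course sets $\Gamma(T\cap R_1)\cap\Gamma^{-1}(R_1)$ and $\Gamma(T\setminus R_1)\cap\Gamma^{-1}(R_2)$ are disjoint, and together they have more than $|T|$ elements. This gives (1) for $R_1\cup R_2$.

A minimal maximizer of $\delta$ in $X$ is overbooked, so it lies in $\operatorname{core}(X)$. It cannot be a proper subset, as those have smaller $\delta$. Finally, $\delta(\Gamma(U))\ge|U|-|\Gamma(U)|$ for all $U$, and $\delta(R)\le|U|-|\Gamma(U)|$ for $U=\Gamma^{-1}(R)$. So $\max\delta=d$. □

Every overbooked set is an intersection of members of one family of at most $r$ sets:
$$R=\bigcap_{y\in\mathcal R\setminus R}\operatorname{core}(\mathcal R\setminus\{y\}). \tag{2}$$
Indeed, the set indexed by $y$ contains $R$ and misses $y$. An empty intersection is understood to be $\mathcal R$.

Given $R$, we call the vertices of $G_R$ *in*, and all others *out*. So a course is in exactly when all its rooms are in. If $R$ is overbooked, then by (1) every room which is in has at least two courses which are in.

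The *level* of $R$ is $\lambda(R):=d-\delta(R)\ge0$. Among overbooked sets, a proper subset has a strictly larger level. We call $G$ *reduced* if $\mathcal R$ is overbooked. In this case $\mathcal R$ is the only overbooked set of level $0$, and
$$\lambda(R)=\#\{\text{courses out}\}-\#\{\text{rooms out}\}. \tag{3}$$
If $X$ is overbooked in any graph $G$, then $G_X$ is reduced. Its overbooked sets are those of $G$ inside $X$, with levels lowered by $\lambda(X)$. Taking $X=\operatorname{core}(\mathcal R)$, we can make a graph reduced without changing its overbooked sets or their levels.

**Definition (Pattern)** A *pattern* is a vertex set $Q$ whose members are labeled in or out, subject to two rules. All courses of a room labeled out belong to $Q$ and are labeled out. All rooms of a course labeled in belong to $Q$ and are labeled in. A set $R$ *agrees* with $Q$ if it gives each vertex of $Q$ its label.

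**Lemma 2 (Fixing a pattern)** *The map $R\mapsto R\setminus Q$ is an injection from the overbooked sets of $G$ which agree with a pattern $Q$ to the overbooked sets of $G-Q$. Every vertex outside $Q$ keeps its status.*

**Proof:** Injectivity is clear. A course outside $Q$ has no room labeled out, so its status depends only on its rooms outside $Q$. Now let $\emptyset\ne T\subseteq R\setminus Q$. A course in $\Gamma(T)\cap\Gamma^{-1}(R)$ is in and has a room outside $Q$, so it does not belong to $Q$. Hence (1) persists in $G-Q$. □

## 3 The Partial Transversal Polytope

### 3.1 Facets

**Definition (Hall set)** A *Hall set* is a nonempty overbooked set $R$ for which $G_R$ is connected.

If $R$ is overbooked, then by (1) the room sets of the components of $G_R$ are Hall sets. By Lemma 1, the union of two intersecting Hall sets is a Hall set. Since $\delta(\emptyset)=0$, every Hall set has level at most $d-1$.

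**Lemma 3 (Facets and Hall sets)** *The Hall facets of $P(\mathcal C)$ are in one-to-one correspondence with the Hall sets $R$, via $x(\Gamma^{-1}(R))\le|R|$. For a Hall set, $\Gamma(\Gamma^{-1}(R))=R$.*

**Proof:** Let $U$ be a defining set with $|U|\ge2$, and let $R=\Gamma(U)$. Inseparability gives
$$f(U\setminus\{c\})=f(U)\qquad\text{for all }c\in U. \tag{4}$$
So $U$ is the only set attaining the maximum in $\operatorname{def}(U)$, and $f(U)=|R|$. As $U$ is a flat, $U=\Gamma^{-1}(R)$. For $R'\subsetneq R$, the set $U'=\Gamma^{-1}(R')$ is a proper subset of $U$, and thus
$$\delta(R')\le|U'|-|\Gamma(U')|<\operatorname{def}(U)=\delta(R).$$
So $R$ is overbooked. The graph $G_R$ is connected, since $f$ is additive over components.

Conversely, let $R$ be a Hall set and $U=\Gamma^{-1}(R)$. By (1) we have $|U|\ge2$ and $\Gamma(U)=R$, and by Hall's Theorem $R$ can be matched into $U$. Thus $f(U)=|R|$. Every course outside $U$ has a room outside $R$, so $U$ is a flat.

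Assume that $U_1,U_2$ separate $U$. Then $\operatorname{def}(U_1)+\operatorname{def}(U_2)=\delta(R)$. Let $A_i\subseteq U_i$ attain $\operatorname{def}(U_i)$, and put $R_i=\Gamma(A_i)$. We obtain
$$\delta(R)\ge\delta(R_1\cup R_2)\ge|A_1|+|A_2|-|R_1\cup R_2|=\delta(R)+|R_1\cap R_2|.$$
Hence $R_1,R_2$ partition $R$, and $A_i=U_i$. This contradicts the connectivity of $G_R$. □

All our lower bounds come from one family. For $1\le d<m$, the graph $G_{m,d}$ has rooms $y_1,\dots,y_m$, a set $W$ of $m-d$ further rooms, and $2m$ courses $c_i,c_i'$ with
$$\Gamma(c_i)=\{y_i\},\qquad\Gamma(c_i')=\{y_i\}\cup W\qquad(i=1,\dots,m).$$
We write $b(m,j):=\sum_{i=0}^j\binom mi$, which is $0$ for $j<0$.

**Lemma 4 (An extremal family)** *The graph $G_{m,d}$ has deficiency $d$ and exactly $b(m,d-1)$ Hall facets. If $m\ge d+2$, it has at least $\binom m{d-1}$ atomic sets.*

**Proof:** If $W\not\subseteq R$, then $\delta(R)\le0$. If $R=W\cup\{y_i:i\in I\}$, then $\delta(R)=|I|-(m-d)$. So the deficiency is $d$, and the nonempty overbooked sets are the sets of the second kind with $|I|>m-d$. All of them are Hall sets.

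Let $|I|=m-d+1\ge3$. Then $R$ contains no other Hall set, so every defining set properly contained in $\Gamma^{-1}(R)$ is a single course. Two courses reach at most two of the rooms $y_i$. Hence $\Gamma^{-1}(R)$ is atomic. □

In particular, $G_{4,2}$ has deficiency two and four atomic sets, contrary to [7, Thm. 5]. Letting $m$ grow shows that no function of the deficiency alone is an upper bound. The proof in [7] uses an inclusion-exclusion inequality for supermodular functions (Lemma 8 there). That inequality fails for the function $\max\{|X|-1,0\}$ and the three two-element subsets of a three-element set.

### 3.2 The Number of Facets for a Given Deficiency

In $G_{m,d}$, every Hall set is obtained by removing some of $m$ disjoint pairs of courses. We first locate the counterparts of these pairs in an arbitrary graph.

**Lemma 5 (Sets of level one)** *Let $G$ be reduced, let $X$ be an overbooked set of level $1$, and let $K=\mathcal C\setminus\Gamma^{-1}(X)$. Then $|K|\ge2$. Every overbooked $R\not\subseteq X$ satisfies*
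$$K\subseteq\Gamma^{-1}(R)\qquad\text{and}\qquad\lambda(\operatorname{core}(R\cap X))=\lambda(R)+1.$$

**Proof:** Let $T=\mathcal R\setminus X\ne\emptyset$. Then $K=\Gamma(T)$, and $|K|=|T|+1$ by (3). The overbooked set $R\cup X$ properly contains $X$, so it equals $\mathcal R$. Thus $T\subseteq R$, and (1) forces $K\subseteq\Gamma^{-1}(R)$. It follows that $\delta(R\cap X)=\delta(R)-1$. By Lemma 1, the core of $R\cap X$ has at least this value. As a proper subset of $R$, it has no larger value. □

For a reduced graph, let $X_1,\dots,X_k$ be the overbooked sets of level $1$, and let $K_1,\dots,K_k$ be the corresponding course sets. The $X_i$ are pairwise incomparable, so the $K_i$ are pairwise disjoint by Lemma 5. In particular, $k\le n/2$.

**Definition (Regular set, single course)** The *regular* sets are
$$R_I:=\operatorname{core}\Big(\bigcap_{i\in I}X_i\Big),\qquad I\subseteq\{1,\dots,k\}.$$
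All other overbooked sets are *irregular*. A course is *single* if it lies in no $K_i$.

We can reach $R_I$ from $\mathcal R$ by intersecting with one $X_i$ at a time and taking cores. By Lemma 5, each step either changes nothing or raises the level by exactly one. Omitting the idle steps, we see that
$$\text{there are at most }\tbinom k\ell\text{ regular sets of level }\ell. \tag{5}$$
The next lemma shows that irregular sets cannot outnumber the regular sets which are lost when $k<\lfloor n/2\rfloor$.

**Lemma 6 (Counting by level)** *Let $j\ge0$ and $m\ge12j^2$ be integers, and let $G$ have at most $2m+1$ courses. Then $G$ has at most $b(m,j)$ overbooked sets of level at most $j$. If $G$ is reduced, the number of irregular sets among them is at most*
$$\min\left\{\binom mj-\binom kj,\ 3j\binom m{j-1}\right\}. \tag{6}$$

**Proof:** We may assume that $G$ is reduced. Since $k\le m$, the first assertion follows from (5) and (6). We use induction on $j$. Sets of level at most $1$ are regular, so let $j\ge2$. Put $u=m-k$. There are at most $2u+1$ single courses.

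*Claim I: For an irregular set $R$, at least two single courses are out.*

Let $I=\{i:R\subseteq X_i\}$. Then $R\subsetneq R_I$. By (1), applied to $R_I\setminus R$, at least two courses are in for $R_I$ and out for $R$. Being in for $R_I$, they lie in no $K_i$ with $i\in I$. Being out for $R$, they lie in no $K_i$ with $i\notin I$, by Lemma 5.

*Claim II: Two single courses are both out for at most one overbooked set of level $2$.*

Assume that they are both out for distinct such sets $X,X'$. The union $X\cup X'$ has level at most $1$, so all single courses are in for it. Let $T=X'\setminus X\ne\emptyset$. The number of courses which are in for $X\cup X'$ and out for $X$ is
$$|T|+\delta(X\cup X')-\delta(X)\le|T|+2.$$
These courses include $\Gamma(T)\cap\Gamma^{-1}(X')$, which has at least $|T|+1$ elements. They also include our two single courses, which are not in $\Gamma^{-1}(X')$. This is a contradiction.

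If $u=0$, Claim I shows that there are no irregular sets. So let $u\ge1$. The core of an intersection of regular sets is regular. By (2), every irregular set therefore lies in an irregular set of the form $X=\operatorname{core}(\mathcal R\setminus\{y\})$.

There are at most $2m$ such sets $X$, because $r\le2m$ by (1). Each has level at least $2$. By the two claims, at most $\binom{2u+1}2=u(2u+1)$ of them have level exactly $2$. The induction hypothesis, applied to $G_X$, shows that $X$ contains at most $b(m,j-\lambda(X))$ overbooked sets of level at most $j$. So the number of irregular sets of level at most $j$ is at most
$$\min\big\{2m\,b(m,j-2),\ \ u(2u+1)\,b(m,j-2)+2m\,b(m,j-3)\big\}. \tag{7}$$
By Lemma 14 in the appendix, (7) is at most (6). □

To count atomic sets we need one more property. The disjointness argument in its proof is that of [7, Lemma 11].

**Lemma 7 (Subsets of an atomic set)** *Let $R$ be a Hall set such that $\Gamma^{-1}(R)$ is atomic. Then at most one overbooked subset of $R$ has level $\lambda(R)+1$.*

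**Proof:** Assume that $R_1\ne R_2$ are two such subsets. Their union is overbooked and has level at most $\lambda(R)$, so it equals $R$.

Let $D_1,\dots,D_p$ be the maximal Hall sets properly contained in $R$. They are pairwise disjoint. Otherwise the union of two intersecting ones would be a Hall set, hence equal to $R$, and $\Gamma^{-1}(R)$ would not be atomic. The room set of every component of $G_{R_1}$ or $G_{R_2}$ lies in some $D_i$. So the $D_i$ partition $R$, and $p\ge2$.

As $G_R$ is connected, one of its courses has rooms in two different $D_i$. No course of $G_{R_1}$ does. Since $R_1\cap D_i\ne D_i$ for some $i$, we obtain
$$\delta(R_1)=\sum_i\delta(R_1\cap D_i)\le\sum_i\delta(D_i)-1\le\delta(R)-2,$$
a contradiction. □

**Theorem 8 (Maximum number of Hall facets and of atomic sets)** *Let $d\ge1$ and $n\ge24d^2$. Among the bipartite graphs with $n$ courses, none of them isolated, and deficiency $d$, the maximum number of Hall facets and the maximum number of atomic sets are*
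$$\sum_{i=0}^{d-1}\binom{\lfloor n/2\rfloor}i\qquad\text{and}\qquad\binom{\lfloor n/2\rfloor}{d-1},$$
*respectively.*

**Proof:** Let $m=\lfloor n/2\rfloor$ and $j=d-1$. The lower bounds are given by Lemma 4. For odd $n$ we add one course whose only room is new and private. This changes neither the deficiency nor the Hall sets.

The upper bound on Hall facets follows from Lemmas 3 and 6. For $j=0$ it also settles the atomic sets. So let $j\ge1$, and assume that $G$ is reduced. Let $R^*=R_{\{1,\dots,k\}}$ be the smallest regular set.

Consider a regular Hall set $R\ne R^*$ for which $\Gamma^{-1}(R)$ is atomic. There is an index $i$ with $R\not\subseteq X_i$. By Lemmas 5 and 7, all such indices give the same set $\operatorname{core}(R\cap X_i)$. This set is regular and lies in every one of $X_1,\dots,X_k$, so it is $R^*$. Therefore $\lambda(R)=\lambda(R^*)-1$.

*Case I: $R^*=\emptyset$.* Then $\lambda(R^*)=d$, and all regular Hall sets which yield atomic sets have level $j$. By (5) and (6), the number of atomic sets is at most
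$$\binom kj+\binom mj-\binom kj=\binom mj.$$

*Case II: $R^*\ne\emptyset$.* Then $\lambda(R^*)\le j$. We count $R^*$, the regular sets of level $\lambda(R^*)-1$, and the irregular sets. By (5) and (6), the number of atomic sets is at most
$$1+\binom m{j-1}+3j\binom m{j-1}\le5j\binom m{j-1}\le\frac{m-j+1}j\binom m{j-1}=\binom mj.\qquad\square$$

At the price of a small factor, the deficiency may be linear in $n$.

**Theorem 9 (Linear deficiency)** *Let $G$ have $n$ courses, none of them isolated, and deficiency $d$ with $1\le d\le n/16$. Then $P(\mathcal C)$ has at most $\sqrt{8d}\binom{\lfloor n/2\rfloor}{d-1}$ Hall facets.*

**Proof:** Fix $0<s\le1/7$ and let $a=(1+s)^{-1/2}$. We first show that every bipartite graph satisfies
$$Z(G):=\sum_{R\text{ overbooked}}s^{\lambda(R)}\le a^{-n}. \tag{8}$$
We use induction on $n$. We may assume that $G$ is reduced, and that $\mathcal R\ne\emptyset$, as otherwise $Z(G)=1$. Then $r<n$. The induction hypothesis gives two estimates.

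(a) Let $X\ne\mathcal R$ be overbooked. At least two courses are out for $X$. So the subsets of $X$ contribute $s^{\lambda(X)}Z(G_X)\le s^{\lambda(X)}a^{2-n}$ to $Z(G)$.

(b) Let $\emptyset\ne A\subseteq\mathcal C$, and let $Q=A\cup\Gamma(A)$ with all labels in. The set $\mathcal R$ agrees with $Q$, so $G-Q$ is reduced. By (3), the injection of Lemma 2 preserves levels. So the sets for which all of $A$ is in contribute at most $a^{|A|-n}$.

If some overbooked set has level $1$, then Lemma 5, (a) and (b) give $Z(G)\le(s+1)a^{2-n}=a^{-n}$.

Otherwise, $\ell_y:=\lambda(\operatorname{core}(\mathcal R\setminus\{y\}))\ge2$ for every room $y$. Assume that $Z(G)>a^{-n}$, and draw an overbooked set $R$ with probability $s^{\lambda(R)}/Z(G)$. By (b), each course is out with probability greater than $1-a$. By (a), room $y$ is out with probability at most $s^{\ell_y}$.

The function $\delta$ is supermodular, so $\lambda$ is submodular and non-negative on all subsets of $\mathcal R$. Hence $\lambda(X\cap X')\le\lambda(X)+\lambda(X')$. By (2) and (3), at most $\sum_{y\notin R}(\ell_y+1)$ courses are out. Taking expectations,
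$$n(1-a)<\sum_{y\in\mathcal R}(\ell_y+1)s^{\ell_y}\le3s^2n.$$
But $1-(1+s)^{-1/2}-3s^2$ is concave in $s$, vanishes at $0$, and is positive at $1/7$. This contradiction proves (8).

Now let $m=\lfloor n/2\rfloor\ge8d$ and $j=d-1$. If $j=0$, there is at most one Hall set. Otherwise take $s=j/(m-j)\le1/7$. By (8), the number of Hall sets is at most
$$\frac{(1+s)^{m+1/2}}{s^j}=\Big(1-\frac jm\Big)^{-1/2}\frac{m^m}{j^j(m-j)^{m-j}}\le\sqrt{8j}\binom mj.$$
The last step is the standard estimate $\binom mj\ge\big(8j(1-j/m)\big)^{-1/2}\,m^mj^{-j}(m-j)^{j-m}$, see [11, Ch. 10, Lemma 7]. □

### 3.3 The Number of Facets for a Given Number of Vertices

We now drop all assumptions on the deficiency. Let $\tau=2^{-1/3}$. Then $\tau^3=1/2$, $\tau^6=1/4$, and
$$\tau<0.7938,\quad\tau^2<0.63,\quad\tau^4<0.3969,\quad\tau^5<0.315,\quad\tau^8<0.1575.$$
The *weight* of a family $\mathcal A$ of overbooked sets in a graph on $N$ vertices is $|\mathcal A|\,\tau^N$. Our goal is to show that the total weight is at most $1$.

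Suppose that all members of $\mathcal A$ agree with a pattern $Q$. By Lemma 2, the weight of $\mathcal A$ is $\tau^{|Q|}$ times the weight of its image in $G-Q$. In particular, it is at most $\tau^{|Q|}$ if the total weight in $G-Q$ is at most $1$. When we prescribe that a room is out or that a course is in, we always include its neighbors in the pattern. Conflicting prescriptions give an empty family, so we may assume that they do not occur.

**Theorem 10 (Number of Hall facets in terms of the order)** *Every bipartite graph on $N$ vertices satisfies $z(G)\le2^{N/3}$. In particular, if no course is isolated, there are at most $2^{N/3}-1$ Hall facets. For every $N\ge7$, some such graph has $2^m-m-1$ Hall facets, where $m=\lfloor(N-1)/3\rfloor$.*

**Proof:** For the last statement, take $G_{m,m-1}$, which has $3m+1$ vertices, and add up to two isolated rooms.

For the upper bound, let $G$ be a counterexample with $N$ minimum, so that its total weight exceeds $1$. Lemma 15 in the appendix applies to every smaller graph. It says that the sets for which at least two out of three given courses are in have weight at most $\alpha:=0.73$.

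*Claim I: Every room has degree at least $4$.*

A room $y$ of degree at most $1$ is always out, and the total weight would be at most $\tau$. If $y$ has degree $2$, then $y$ and its two courses are all out or all in, which gives at most $2\tau^3=1$. If $y$ has degree $3$, then either $y$ is out, or $y$ and at least two of its three courses are in. This gives at most $\tau^4+\tau\alpha<0.98$.

*Claim II: Every course has degree at least $3$.*

A course $c$ of degree $0$ is always in, and the total weight would be at most $\tau$. If $\Gamma(c)=\{y\}$, then $c$ is in or $y$ is out, which gives at most $\tau^2+\tau^5<0.95$.

Let $\Gamma(c)=\{y,y'\}$. We split the overbooked sets into three families: $c$ is in; $y$ is out; $y$ is in and $y'$ is out. The corresponding patterns have $3$, $1+\deg y$, and at least $6$ vertices. If $\deg y\ge5$, the total weight is at most $\tau^3+2\tau^6=1$.

Let $\deg y=4$. Then $y$ has at most three courses which are not adjacent to $y'$, and in the third family at least two of them are in. If there are three such courses, this family has weight at most $\tau^6\alpha$. If there are two, it has weight at most $\tau^8\le\tau^6\alpha$. If there are fewer, it is empty. So the total weight is at most
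$$\tau^3+\tau^5+\tau^6\alpha<0.5+0.315+0.1825<1.$$
This proves Claim II.

Now draw an overbooked set $R$ uniformly at random. As $z(G)>\tau^{-N}$, the probability of a family is at most its weight. By the two claims, each room is out with probability at most $\tau^5$, and each course is in with probability at most $\tau^4$. Every overbooked set has $|R|\le|\Gamma^{-1}(R)|$. Taking expectations gives $(1-\tau^5)r\le\tau^4n$, and therefore
$$n\ge1.72\,r.$$
Let $h$ be the binary entropy function. It increases on $[0,1/2]$, and $h(\tau^5)=0.8988\ldots<0.9$. The entropy of $R$ is at most the sum of the entropies of the $r$ room indicators, so
$$\log_2z(G)\le0.9\,r\le\frac{2.72\,r}3\le\frac{n+r}3.$$
This contradicts the choice of $G$. □

### 3.4 Facet Enumeration

An enumeration which is polynomial when the number of facets is polynomially bounded is announced in [7]. Cores give a guarantee for every instance, and atomic sets are not needed.

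A core can be found by one minimum cut computation, as in [12]. In $G_X$, join a source to every course and every room to a sink with capacity $1$. Direct all edges from courses to rooms with infinite capacity. By Lemma 1, the rooms on the source side of the minimum cut closest to the source form $\operatorname{core}(X)$.

**Theorem 11 (Polynomial delay)** *If no course is isolated, the Hall facets can be listed without repetition in polynomial space. The work before the first output, between consecutive outputs, and after the last output is $O(r)$ minimum cut and connected component computations.*

**Proof:** For a room $y$ and $X\subseteq\mathcal R$, let $H_y(X)$ be the room set of the component of $G_{\operatorname{core}(X)}$ which contains $y$. Let $H_y(X)=\emptyset$ if $y\notin\operatorname{core}(X)$. If nonempty, $H_y(X)$ is a Hall set. It contains every Hall set $R$ with $y\in R\subseteq X$.

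Fix $y$. Given a Hall set $X$ and a set $K$ with $y\in K\subseteq X$, the procedure $\mathrm{List}(K,X)$ lists the Hall sets between $K$ and $X$. If $K=X$, it outputs $X$. Otherwise it picks $y'\in X\setminus K$ and calls $\mathrm{List}(K\cup\{y'\},X)$. It then computes $X'=H_y(X\setminus\{y'\})$, and calls $\mathrm{List}(K,X')$ if $K\subseteq X'$. The two calls list the sets with and without $y'$, respectively.

Number the rooms $y_1,\dots,y_r$. For each $i$, let $y=y_i$ and $X=H_y(\{y_i,\dots,y_r\})$, and call $\mathrm{List}(\{y\},X)$ if $X\ne\emptyset$. Each Hall set is listed once, under its first room. Every call produces an output and itself computes at most one core. The recursion depth is at most $r$. The bounds on delay and space follow. □

## 4 Consequences

The first stage integer program of [7] contains one copy of a partial transversal polytope for each time slot. Its size can now be bounded in terms of the courses alone, whatever the number or the features of the rooms.

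**Corollary 12 (Size of the room constraints)** *Let $G$ have $n$ courses, none of them isolated, and deficiency $d$. Then $P(\mathcal C)$ is described by $0\le x\le1$ and fewer than $2^{(2n-d)/3}$ of Hall's inequalities. These can be computed in time polynomial in the size of $G$ per inequality.*

**Proof:** Let $X=\operatorname{core}(\mathcal R)$. The graph $G_X$ has the same Hall sets as $G$. It has at most $n$ courses, and exactly $d$ fewer rooms than courses. Apply Lemma 3 and Theorems 10 and 11. □

Recall that a flat of a matroid is *cyclic* if it satisfies (4). The next bound improves the bound $2^\rho$ of Brualdi and Mason [5] whenever $n<2\rho$.

**Corollary 13 (Cyclic flats of transversal matroids)** *A transversal matroid of rank $\rho$ on $n$ elements has at most $2^{(n+\rho)/3}$ cyclic flats. Equality holds for the direct sum of $\rho$ parallel pairs.*

**Proof:** Present the matroid by a graph $G$. In the first paragraph of the proof of Lemma 3, only (4) and the flat property are used to show that $U=\Gamma^{-1}(R)$ for an overbooked set $R$. So there are at most $z(G)=z(G_X)$ cyclic flats, where $X=\operatorname{core}(\mathcal R)$. By (1) and Hall's Theorem, $X$ can be matched, so $|X|\le\rho$. Now apply Theorem 10. The direct sum has $n=2\rho$ and $2^\rho$ cyclic flats. □

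## 5 Discussion

Small deficiency does keep the room constraints small, but their number is a polynomial of degree $d-1$ in the worst case. For fixed $d$ and large $n$, almost all Hall facets of the extremal graphs come from atomic sets. So restricting attention to atomic sets cannot save much in general. A family of linear size which determines all facets is obtained from the intersections in (2) instead.

Two questions remain. We do not know whether the exact values of Theorem 8 persist in the whole range of Theorem 9. We also have not determined the maximum number of Hall facets as a function of $n$ alone. Lemma 4 gives examples with $\Omega(2^{n/2})$, and Corollary 12 gives the upper bound $2^{2n/3}$. We conjecture that $2^{n/2}$ is the right order.

## A Auxiliary Results

**Lemma 14** *Let $j\ge2$, $m\ge12j^2$ and $1\le u\le m$. Put $B=\binom m{j-1}$ and $v=\min\{u,3j\}$. Then the expression (7) is at most $\frac34vB$, and*
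$$\frac34vB\le\binom mj-\binom{m-u}j.$$

**Proof:** Let $\eta=j/m\le1/(12j)\le1/24$. For $1\le i\le j-1$ we have
$$\binom m{i-1}\Big/\binom mi=\frac i{m-i+1}\le\frac{j-1}{m-j+2}\le\eta.$$
Summing geometric series gives $b(m,j-2)\le\frac{24}{23}\eta B$ and $b(m,j-3)\le\frac{24}{23}\eta^2B$.

If $u\ge3j$, the first term of the minimum (7) is at most $\frac{24}{23}\cdot2jB=\frac{16}{23}vB$. If $u<3j$, then $(2u+1)\eta\le1/2$ and $2m\eta^2\le1/6$. The second term is then at most
$$\frac{24}{23}\Big(\frac u2+\frac16\Big)B\le\frac{16}{23}vB.$$
As $16/23<3/4$, the first assertion follows.

For $1\le i\le v$, Pascal's identity gives
$$\binom{m-i}{j-1}\ge B-i\binom m{j-2}\ge(1-i\eta)B\ge\frac34B.$$
The second assertion now follows from $\binom mj-\binom{m-u}j=\sum_{i=1}^u\binom{m-i}{j-1}$. □

**Lemma 15** *Let $H$ be a bipartite graph such that the total weight is at most $1$ in $H$ and in each of its induced subgraphs.*

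*(i) For distinct courses $c_1,c_2$, the overbooked sets for which at least one of them is in have weight at most $\beta:=\tau^3+\tau^4<0.897$.*

*(ii) For distinct courses $c_1,c_2,c_3$, the overbooked sets for which at least two of them are in have weight at most $0.73$.*

**Proof:** We use Lemma 2 as explained before Theorem 10.

(i) If one of the two courses has degree $0$, it is always in, and the weight is at most $\tau<\beta$. If both have degree at least $2$, we split into the families "$c_1$ in" and "$c_1$ out, $c_2$ in". Their weights are at most $\tau^3$ and $\tau^4$.

Otherwise we may assume that $\Gamma(c_1)=\{y\}$ and $\deg c_2\ge1$. Let $k=\deg y$. If $y$ is out, then $c_2$ is in. This fixes $y$, its $k$ courses, $c_2$, and a room of $c_2$, which gives weight at most $\tau^{k+3}$. If $y$ is in, then so is $c_1$, which gives weight at most $\tau^2$. For $k\ge3$ the sum is at most $\tau^2+\tau^6<0.88<\beta$. For $k=2$, both courses of $y$ are in whenever $y$ is, and for $k=1$ the room $y$ is never in. So for $k\le2$ the sum is at most $\tau^3+\tau^4=\beta$.

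(ii) If two of the courses have the same neighborhood, they always have the same status. Both must then be in, and the weight is at most $\tau^2$. So let the three neighborhoods be distinct, and let $c_3$ have the smallest degree.

*Case I: $\deg c_3=0$.* We fix $c_3$ as in and apply (i) to $c_1,c_2$ in $H-c_3$. The weight is at most $\tau\beta<0.72$.

*Case II: $\deg c_3\ge2$.* If $c_3$ is in, we fix it with its rooms and apply (i) to the remaining graph. This gives at most $\tau^3\beta$. If $c_3$ is out, then $c_1,c_2$ are in. They have at least three rooms together, which gives at most $\tau^6$. The sum is $\tau^3\beta+\tau^6<0.70$.

*Case III: $\Gamma(c_3)=\{y\}$.* If $y$ is adjacent to $c_1$ or $c_2$, then $y$ cannot be out. So $y$ and $c_3$ are in, and the weight is at most $\tau^2$.

Otherwise let $k=\deg y$. If $y$ is out, then $c_1,c_2$ are in. They have at least two rooms together, so this family has weight at most $\tau^{k+5}$. If $y$ is in, we fix $y$ and $c_3$ and apply (i), which gives at most $\tau^2\beta$. For $k\ge3$ the sum is at most
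$$\tau^2\beta+\tau^8=\tau^5+\tau^6+\tau^8<0.7225.$$
For $k=2$, if $y$ is in, we fix both its courses and their rooms before applying (i). This gives at most $\tau^3\beta$. For $k=1$ the room $y$ is never in. So for $k\le2$ the sum is at most $\tau^3\beta+\tau^6<0.70$. □
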